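\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prl]{revtex4-2}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Quadratic Memory in Ring Networks with Power-Law Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent networks can hold an angle in memory as the position of a bump of activity. Noise erases the memory by making the bump diffuse, at a rate that ordinarily falls as $1/N$ in a ring of $N$ neurons. Narrowing the connectivity slows the diffusion but provokes large jumps, and simulations place the best compromise at $\ln N/N^2$. We ask what happens when excitation has no characteristic width. We study two-state stochastic neurons in their stationary state, with uniform inhibition and with excitation that decays as a power $\alpha$ of distance. For $1<\alpha<2$, any gain above the critical gain, and inhibition above an explicit threshold, we prove that the edges of the bump are only $\mathcal{O}(1)$ neurons wide. The bump position, read out by template matching, then has diffusivity of order $1/N^2$, with no logarithm. The rate of its jumps falls at least as a stretched exponential of their size. For $0<\alpha<1$ and for $\alpha>2$, we prove that no readout does better than order $1/N$.
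\end{abstract}

\maketitle

A continuous variable can be kept in short-term memory by a localized bump of neural activity that outlasts the stimulus. In the standard account, neurons on a ring excite their neighbors and inhibit distant cells, so that the bump can rest at any angle \cite{Amari,BenYishai,Compte}. The same freedom lets noise displace it, and the resulting diffusion limits how long the angle is retained \cite{Compte,Burak}.

We consider $N$ neurons with preferred angles $2\pi i/N$ and states $s_i=\pm1$. A silent neuron ($s_i=-1$) fires a spike at rate
\begin{equation}\label{rate}
\lambda_i=\exp\Big(2\sum_j W_{ij}s_j\Big).
\end{equation}
It is then active ($s_i=+1$) for an exponentially distributed time of mean one, during which it cannot fire again. This is a two-state version of the Poisson network of Ref.~\cite{Burak}, close to the model of Ref.~\cite{Buesing}. With $d_{ij}$ the distance along the ring, counted in neurons, the weights are $W_{ii}=0$ and
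\begin{equation}\label{weights}
W_{ij}=\frac{\beta}{Z}\left(d_{ij}^{-\alpha}-gN^{-\alpha}\right).
\end{equation}
Here $\beta$ is the gain and $g$ sets the inhibition. We take $Z=1$ for $\alpha>1$ and $Z=N^{1-\alpha}$ for $\alpha<1$, which keeps all rates between two positive constants as $N$ grows. As a function of angle the kernel has a fixed shape, and it is excitatory out to the angle $2\pi g^{-1/\alpha}$. The dynamics is reversible with respect to $P(s)\propto\exp(\sum_{i<j}W_{ij}s_is_j)$, and $\langle\cdot\rangle$ denotes stationary averages. Constants $c,C>0$ may depend on $\alpha,\beta,g$ and may change from line to line.

A \emph{readout} assigns an angle $\theta(s)$ to each pattern, with $\theta(Rs)=\theta(s)+2\pi/N$ when $R$ rotates the pattern by one neuron. Patterns fixed by a nontrivial rotation are exempt from this requirement. As in Ref.~\cite{Kim}, we measure performance by the short-time slope of the mean squared displacement:
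\begin{align}
D(\theta)&=\lim_{t\downarrow0}\frac{\langle|\theta(t)-\theta(0)|^2\rangle}{2t}\nonumber\\
&=\frac12\sum_i\big\langle w_i\,|\theta(s^i)-\theta(s)|^2\big\rangle .\label{D}
\end{align}
Distances are taken on the circle, $s^i$ is $s$ with neuron $i$ flipped, and $w_i$ is the rate of that flip.

Smooth kernels of fixed width give a diffusivity of order $1/N$ \cite{Burak,Monasson}, a scaling that has been proved for Hawkes neurons with cosine connectivity \cite{Agathe}. Diffusion can be slowed by breaking rotational symmetry \cite{Kilpatrick} or by using several bumps \cite{Wang}. Kim, Fiete and Schwab \cite{Kim} instead let the width of the kernel shrink with $N$. This reduces the local error but eventually produces \emph{threshold errors}, in which the bump dissolves and forms again elsewhere. Their simulations indicate an optimal width of order $\ln N/N$, at which $D\sim\ln N/N^2$. The logarithm appears because one length has to control both kinds of error. This suggests two questions. Can a kernel with no characteristic length control them separately? And if so, which power laws do it?

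A rough picture points to the answer. If $\alpha>1$, a neuron receives most of its input from a few neighbors, so a bump can end abruptly. Only $\mathcal{O}(1)$ neurons are then in a position to move it, each by $\mathcal{O}(1/N)$. If $\alpha<2$, reversing a stretch of $r$ neurons cuts connections of total strength of order $r^{\kappa}$, where
\[
\kappa=2-\alpha>0 .
\]
Thus for $1<\alpha<2$ the core of the kernel should set the local error while its tail suppresses threshold errors.

To make this precise we decode by template matching. An \emph{arc} is a nonempty proper set of consecutive neurons, and its two \emph{edges} lie midway between neurons. A \emph{best arc} maximizes the score $S(I)=\sum_{i\in I}s_i$. We let $\hat\theta$ be the circular mean of the centers of the best arcs. If that mean is undefined, any choice consistent with rotations will do.

The excitatory part of Eq.~\eqref{weights} is Dyson's ferromagnet \cite{Dyson}, with couplings $\beta|i-j|^{-\alpha}$. For $1<\alpha<2$, its spontaneous magnetization $m=m(\beta)$ on the infinite line is positive above a finite critical gain $\beta_c(\alpha)$.

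\emph{Result 1.} Let $1<\alpha<2$, $\beta>\beta_c(\alpha)$ and $g>g_c=2^{1+\alpha}/(2-\alpha)$. For all large $N$, and all $t,r>0$, the stationary network satisfies
\begin{gather}
c/N^2\le D(\hat\theta)\le C/N^2,\label{main}\\
\langle|\hat\theta(t)-\hat\theta(0)|^2\rangle\le Ct/N^2,\label{msd}\\
\text{rate of jumps of $\hat\theta$ larger than $r/N$}\le Ce^{-cr^\kappa}.\label{jumps}
\end{gather}

The noise need not be weak, since $\beta$ may be arbitrarily close to $\beta_c$. The closest rigorous results that we know concern the statics of Dyson's model. Cassandro and collaborators \cite{CMPR,CMP} described the phase boundary and the formation of a droplet on scales that grow with the system. They assume low temperature, a strong nearest-neighbor coupling and $\alpha>3-\log_23$; see Ref.~\cite{Bissacot} for a low-temperature expansion without the last two restrictions. Domain wall motion has been studied by simulation and reduced models \cite{Corberi}. Equation~\eqref{main} requires control of a freely moving edge down to the scale of single neurons.

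We start from two coarse descriptions of the activity, both proved in the Supplemental Material under the assumptions of Result 1. Let $\eta^I$ equal $+1$ on $I$ and $-1$ elsewhere. Let $\nb(a,\ell)$ be the set of neurons within distance $\ell$ of an edge position $a$. A \emph{step} is a $\pm1$ pattern with at most one change of sign.

(A) Fix $\delta>0$. For large $N$, with probability at least $1-e^{-c_\delta N^\kappa}$, some arc $I_0$ of $\lfloor N/2\rfloor$ neurons satisfies $|\sum_{i\in Q}(s_i-m\eta_i^{I_0})|\le\delta N$ for all arcs $Q$.

(B) Fix $\delta>0$. There is an integer $K$ such that the following holds for all $a$ and all integers $K\le L\le N/(4K)$. Given \emph{any} states of the neurons outside $\nb(a,KL)$, with probability at least $1-e^{-c_\delta L^\kappa}$ some step $\eta$ on $\nb(a,L)$ satisfies $|\sum_{i\in Q}(s_i-m\eta_i)|\le\delta L$ for all arcs $Q\subset\nb(a,L)$.

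Requiring (B) to succeed everywhere on the ring would force $L$ to be a power of $\ln N$, and a logarithm would return. We will therefore use it only at the edges. Write $\Delta_I(Q)=|\sum_{i\in Q}(s_i-m\eta^I_i)|$. Call a best arc $I$ \emph{$r$-sharp} if $N/3\le|I|\le2N/3$ and, at both of its edges $a$,
\begin{equation}\label{sharp}
\Delta_I(Q)\le\frac{m\ell}{100}\quad\text{for all }\ell\ge r\text{ and arcs }Q\subset\nb(a,\ell).
\end{equation}
A pattern is $r$-sharp if it has such a best arc.

A sharp arc outscores its competitors by a definite margin. If $I$ is $r$-sharp and an arc $I'$ differs from it in $u$ neurons, then
\begin{equation}\label{margin}
S(I)-S(I')\ge mu/2\qquad\text{whenever }u\ge r .
\end{equation}
Indeed, if $u<N/4$, the two arcs overlap and so do their complements. They then differ on one arc adjacent to each edge of $I$, and Eq.~\eqref{sharp} with $\ell=u$ gives $S(I)-S(I')\ge mu-2mu/100$. If $u\ge N/4$, we use $S(I)-S(I')\ge mu-\Delta_I(I)-\Delta_I(I')$ and take $\ell=2u$, for which $\nb(a,\ell)$ is the whole ring.

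Sharpness on the largest scale comes from (A). If a best arc $I$ differs from $I_0$ in $u$ neurons, then $0\ge S(I_0)-S(I)\ge mu-2\delta N$. Hence $\Delta_I(Q)\le\delta N+2mu\le5\delta N$ for every $Q$. For any fixed $\epsilon>0$, the pattern is therefore $\epsilon N$-sharp except with probability $e^{-c_\epsilon N^\kappa}$.

We next pass from one scale to half that scale. Take $\delta=m/600$ in (B), and let $K\le L\le mN/(100K)$. Suppose that $I$ is $L$-sharp and that (B) supplies a step $\eta$ at an edge $a$ of $I$. If $\eta$ and $\eta^I$ disagree at $n$ neurons in one half of $\nb(a,L)$, then $2mn\le mL/100+\delta L$, so $n\le L/100$. Thus $\eta$ has the orientation of $\eta^I$ and changes sign at a distance $u\le L/100$ from $a$. Moving the edge there increases the score by at least $mu-\delta L$. Since $I$ is best, $mu\le\delta L$. It follows that
\[
\Delta_I(Q)\le\delta L+2mu\le mL/200\quad\text{for }Q\subset\nb(a,L).
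\]
So $I$ is $L/2$-sharp unless (B) fails at one of its edges.

The edges depend on the pattern, and they might be drawn to the places where (B) fails. To control this, let $T_a$ be the event that $s$ can be altered inside $\nb(a,KL)$ so as to have an $L$-sharp best arc with an edge at $a$. This event depends only on the neurons outside $\nb(a,KL)$.

For any $s$, the event $T_a$ holds for at most $CL$ positions $a$. To see this, suppose that $T_a$ and $T_{a'}$ hold, with arcs $I$ and $I'$. The two altered patterns differ in at most $4KL$ neurons, and $I'$ is best for the second. The scores in the first therefore obey $S(I)-S(I')\le8KL$. By Eq.~\eqref{margin}, the arcs differ in at most $16KL/m<N/4$ neurons, and $a'$ lies within $16KL/m$ of an edge of $I$.

Conditioning on the outside neurons now gives
\begin{align}
&P(\text{$L$-sharp but not $L/2$-sharp})\nonumber\\
&\qquad\le e^{-cL^\kappa}\sum_aP(T_a)\le CLe^{-cL^\kappa},\label{halve}
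\end{align}
a bound that does not involve $N$. Let $L_*$ be the largest power of two not exceeding $mN/(100K)$. Define the \emph{edge width} $\rho$ as the least integer $r\in[4/m,L_*]$ for which the pattern is $r$-sharp, with $\rho=N$ if there is none. Starting from $L_*$ and summing Eq.~\eqref{halve} over powers of two, we obtain
\begin{equation}\label{tail}
P(\rho>r)\le Ce^{-cr^\kappa}\qquad\text{for all }r>0 .
\end{equation}

We can now return to the dynamics. Suppose that $\rho<N$, and let $I$ be $\rho$-sharp. One flip changes any difference of scores by at most 2. By Eq.~\eqref{margin}, every best arc of $s$ or of $s^i$ differs from $I$ in at most $\rho$ neurons, so the flip moves $\hat\theta$ by at most $2\pi\rho/N$. If $i$ is farther than $\rho$ from both edges, the scores of all these arcs change equally and $\hat\theta$ does not move. Thus at most $4\rho$ neurons can move $\hat\theta$. Both bounds hold trivially when $\rho=N$. Consequently
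\begin{equation}
D(\hat\theta)\le C\langle\rho^3\rangle/N^2,
\end{equation}
and jumps larger than $r/N$ occur at a rate of at most $C\langle\rho\,1_{2\pi\rho>r}\rangle$. With Eq.~\eqref{tail}, this proves Eq.~\eqref{jumps} and the upper bound in Eq.~\eqref{main}. The lower bound holds because a bounded number of flips can advance an edge; the details are in the Supplemental Material.

By reversibility, $\langle|e^{\ii\hat\theta(t)}-e^{\ii\hat\theta(0)}|^2\rangle$ is a nonnegative combination of functions $1-e^{-\gamma t}$ with $\gamma\ge0$. It is therefore at most $t$ times its initial slope, which is at most $2D(\hat\theta)$. Since distance on the circle is at most $\pi/2$ times chord length, Eq.~\eqref{msd} follows.

Outside the window $1<\alpha<2$, one might hope to recover superlinear memory with a different gain or a better decoder. Except possibly at the two endpoints, this cannot be done.

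\emph{Result 2.} Fix $\beta>0$ and $g\ge0$. For all large $N$, every readout $\theta$ satisfies
\begin{equation}\label{converse}
D(\theta)\ge
\begin{cases}
c/N,&0<\alpha<1\ \text{ or }\ \alpha>2,\\
c/N^3,&1<\alpha\le2 .
\end{cases}
\end{equation}

The proof is in the Supplemental Material. For $\alpha<1$, the slow variables are a bounded number of smooth Fourier modes, which carry Fisher information of order at most $N$. For $\alpha>2$, the total coupling across any cut of the ring is bounded, and the ring can rearrange one neuron at a time at bounded cost.

Some limits of these results should be noted. Equation~\eqref{main} is two-sided only for template matching. Under the assumptions of Result 1, we place the diffusivity of the best readout between orders $N^{-3}$ and $N^{-2}$, and we expect the latter. We have not determined the scaling at $\alpha=1$ or $\alpha=2$. Our proofs use two-state neurons with balanced thresholds, so the comparison with the simulations of Ref.~\cite{Kim} is between related models. Our bump also covers half of the ring, and so costs more spikes than a narrow one.

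In these networks, then, local and threshold errors need not be traded against each other. A power law with $1<\alpha<2$ is concentrated enough to give the bump microscopic edges, and has enough weight at every larger scale to hold those edges together. With supercritical gain and sufficient inhibition, one kernel shape retains an angle for a time of order at least $N^2$ at every large network size.

\begin{thebibliography}{99}
\bibitem{Amari} S. Amari, Biol. Cybern. \textbf{27}, 77 (1977).
\bibitem{BenYishai} R. Ben-Yishai, R. Lev Bar-Or, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA \textbf{92}, 3844 (1995).
\bibitem{Compte} A. Compte, N. Brunel, P. S. Goldman-Rakic, and X.-J. Wang, Cereb. Cortex \textbf{10}, 910 (2000).
\bibitem{Burak} Y. Burak and I. R. Fiete, Proc. Natl. Acad. Sci. USA \textbf{109}, 17645 (2012).
\bibitem{Buesing} L. Buesing, J. Bill, B. Nessler, and W. Maass, PLoS Comput. Biol. \textbf{7}, e1002211 (2011).
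\bibitem{Kim} J. H. J. Kim, I. Fiete, and D. J. Schwab, Superlinear precision and memory in simple population codes, arXiv:2008.00629.
\bibitem{Monasson} R. Monasson and S. Rosay, Phys. Rev. E \textbf{89}, 032803 (2014).
\bibitem{Agathe} Z. Agathe-Nerine, arXiv:2307.05982.
\bibitem{Kilpatrick} Z. P. Kilpatrick, B. Ermentrout, and B. Doiron, J. Neurosci. \textbf{33}, 18999 (2013).
\bibitem{Wang} R. Wang and L. Kang, PLoS Comput. Biol. \textbf{18}, e1010547 (2022).
\bibitem{Dyson} F. J. Dyson, Commun. Math. Phys. \textbf{12}, 91 (1969).
\bibitem{CMPR} M. Cassandro, I. Merola, P. Picco, and U. Rozikov, Commun. Math. Phys. \textbf{327}, 951 (2014).
\bibitem{CMP} M. Cassandro, I. Merola, and P. Picco, J. Stat. Phys. \textbf{167}, 351 (2017), arXiv:1611.02310.
\bibitem{Bissacot} R. Bissacot and H. Corsini, arXiv:2602.12447.
\bibitem{Corberi} F. Corberi, E. Lippiello, and P. Politi, J. Stat. Phys. \textbf{176}, 510 (2019).
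\bibitem{Lebowitz} J. L. Lebowitz and A. Martin-L\"of, Commun. Math. Phys. \textbf{25}, 276 (1972).
\bibitem{Raoufi} A. Raoufi, Ann. Probab. \textbf{48}, 760 (2020); Corollaries 1 and 3 of arXiv:1710.07608.
\bibitem{GKN} A. Gandolfi, M. S. Keane, and C. M. Newman, Probab. Theory Relat. Fields \textbf{92}, 511 (1992).
\bibitem{ACCN} M. Aizenman, J. T. Chayes, L. Chayes, and C. M. Newman, J. Stat. Phys. \textbf{50}, 1 (1988).
\bibitem{Berger} N. Berger, Commun. Math. Phys. \textbf{226}, 531 (2002).
\bibitem{BJO} N. Berger, A. Johansson, and A. \"Oberg, arXiv:2512.17451.
\bibitem{Lombardini} L. Lombardini, Interfaces Free Bound. \textbf{20}, 261 (2018).
\bibitem{SV} O. Savin and E. Valdinoci, Calc. Var. Partial Differ. Equ. \textbf{48}, 33 (2013).
\bibitem{CSV} E. Cinti, J. Serra, and E. Valdinoci, J. Differ. Geom. \textbf{112}, 447 (2019).
\bibitem{BT} A. Baernstein II and B. A. Taylor, Duke Math. J. \textbf{43}, 245 (1976).
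\bibitem{JS} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{18}, 1149 (1989).
\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel, and Y. Peres, Probab. Theory Relat. Fields \textbf{131}, 311 (2005).
\bibitem{FVV} M. Fannes, P. Vanheuverzwijn, and A. Verbeure, J. Stat. Phys. \textbf{29}, 547 (1982).
\bibitem{BB} R. Bauerschmidt and T. Bodineau, J. Funct. Anal. \textbf{276}, 2582 (2019).
\bibitem{KLR} F. Koehler, H. Lee, and A. Risteski, in \emph{Proceedings of the 35th Conference on Learning Theory} (2022).
\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, J. Funct. Anal. \textbf{232}, 222 (2006).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

Sections S1--S4 prove (A) and (B), and Sec.~S5 completes Result 1. In these sections $1<\alpha<2$, $\beta>\beta_c$ and $g>g_c$. Section S6 proves Result 2.

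We use three known facts about the ferromagnet on $\mathbb{Z}$ with couplings $\beta J_{ij}$, where $J_{ij}=|i-j|^{-\alpha}$.
\begin{enumerate}
\item In the plus state, $\langle s_is_j\rangle^+\to m^2$ as $|i-j|\to\infty$. The pressure, as a function of a uniform field, has right derivative $m$ at zero \cite{Lebowitz}.
\item The function $m(\beta)$ is continuous for $\beta>\beta_c$. The free and wired infinite-volume random-cluster (FK) measures coincide \cite{Raoufi}.
\item For $\beta>\beta_c$ this FK measure has exactly one infinite cluster \cite{GKN}, which contains a given site with probability $m(\beta)$ \cite{ACCN}.
\end{enumerate}
We also use Griffiths' inequalities, the monotonicity of free FK measures in the couplings and the domain, and the equality of spin correlations and FK connection probabilities.

\section*{S1. Order survives a weakening of the long connections}

Let $\mu$ be the ferromagnet on a segment of $n$ sites with free ends. Fix $\epsilon>0$, and let $\mu'$ be the same model with the couplings halved whenever $|i-j|>\epsilon n$. We claim that
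\begin{equation}\label{order}
\sum_{i,j}\big|\mu'(s_is_j)-m^2\big|=o(n^2).
\end{equation}
By Griffiths' inequalities $\mu'(s_is_j)\le\langle s_is_j\rangle^+$. By fact 1 it is therefore enough to show that $\sum_{i,j}\mu'(s_is_j)\ge(m^2-o(1))n^2$. We adapt the sprinkling argument of Refs.~\cite{Berger,BJO} so that it retains the full density of the cluster.

Fix $0<\tau<\min(\beta/2,\beta-\beta_c)$. In the FK representation of $\mu'$, split each bond into two parallel bonds: a reserve bond of coupling $\tau J_{ij}$, and a main bond carrying the rest. On any subsegment of length at most $\epsilon n$, the main bonds dominate the free FK measure at gain $\beta-\tau$. Given the main bonds, the reserve bonds dominate independent bonds that are open with probability $\tanh(\tau J_{ij})\ge1-e^{-\tau J_{ij}}$.

Divide the segment into blocks of a fixed length $\ell$, discarding any remainder. In each block, mark a largest subset whose sites are connected to one another by main bonds, along paths that may leave the block. In infinite volume at gain $\beta-\tau$, the expected size of such a subset is at least $m(\beta-\tau)\ell$, by facts 2 and 3. Connections use finite paths, and free measures increase to the infinite-volume measure. Hence the expected total number of marked sites is at least $(m(\beta-\tau)-o(1))n$.

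Now merge adjacent groups of blocks in pairs, in rounds $j=1,2,\dots$, until one group remains. In round $j$ there are at most $2n/\ell_j$ merges, each within a length $\ell_j=2^j\ell$. If an open reserve bond joins the two marked sets, keep both. Otherwise unmark the smaller one. Each merge examines new bonds, so if the smaller set has $b$ sites, the expected loss is at most
\[
b\exp(-\tau b^2\ell_j^{-\alpha})\le\tau^{-1/2}\ell_j^{\alpha/2}.
\]
Summing over rounds, the expected total loss is at most $C\tau^{-1/2}\ell^{-\kappa/2}n$. The sites that remain marked lie in one cluster, and $\sum_{i,j}\mu'(s_is_j)$ is at least the square of their expected number. Letting $n\to\infty$, then $\ell\to\infty$, then $\tau\to0$ proves Eq.~\eqref{order}.

\section*{S2. Three unlikely events}

Let $\Lambda$ be an arc of $n\le N/2$ neurons, and let $P_\Lambda$ be its law given arbitrary states outside it. The excitation between $\Lambda$ and its complement totals at most $Cn^\kappa$. The inhibition involving $\Lambda$ totals at most $\beta gN^{1-\alpha}n\le\beta gn^\kappa$. Therefore $P_\Lambda\le e^{C_0n^\kappa}\mu$ for a constant $C_0$.

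First, fact 1 and Chernoff's bound give, for fixed $\delta>0$ and large $n$,
\begin{equation}\label{ev1}
P_\Lambda\Big(\Big|\sum_{i\in\Lambda}s_i\Big|\ge(m+\delta)n\Big)\le e^{-c_\delta n}.
\end{equation}

Second, let $X=\frac\beta4\sum J_{ij}s_is_j$, summed over ordered pairs in $\Lambda$ with $|i-j|>\epsilon n$. Let $X_0$ be the same sum with $m^2$ in place of $s_is_j$. By Jensen's inequality and Eq.~\eqref{order},
\[
\mu(e^{-X})=1/\mu'(e^{X})\le e^{-\mu'(X)}=e^{-X_0+o(n^\kappa)}.
\]
Markov's inequality then gives, for fixed $\epsilon$ and large $n$,
\begin{equation}\label{ev2}
P_\Lambda\Big(\sum_{i,j\in\Lambda,\ |i-j|>\epsilon n}J_{ij}(m^2-s_is_j)\ge C_1n^\kappa\Big)\le e^{-n^\kappa}.
\end{equation}
The constant $C_1=4(C_0+2)/\beta$ does not depend on $\epsilon$.

Third, let $F$ be a fixed set of neurons. Flipping all of $F$ is a bijection that multiplies the probability of $s$ by $\exp(-2\sum_{i\in F,j\notin F}W_{ij}s_is_j)$. Hence, for $u>0$,
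\begin{equation}\label{ev3}
P\Big(\sum_{i\in F,\ j\notin F}W_{ij}s_is_j\le-u\ \Big|\ \text{states outside }F\Big)\le e^{-2u}.
\end{equation}

\section*{S3. Continuum profiles}

Let $f$ be a measurable function with $|f|\le1$, either on the line or on the circle $\mathbb{R}/\mathbb{Z}$. Write $J(x,y)$ for the distance between $x$ and $y$ raised to the power $-\alpha$, and $J(E,F)=\iint_{E\times F}J$. Put $\Per(E)=J(E,E^c)$. Let $\bar g=0$ on the line and $\bar g=g$ on the circle. Excluding the three events above corresponds to the constraints
\begin{align}
\Big|\int_Qf\Big|&\le m|Q|,\label{c1}\\
\iint_{Q\times Q,\ |x-y|>\epsilon}\big(m^2-f(x)f(y)\big)J(x,y)&\le C_1|Q|^\kappa,\label{c2}\\
\iint_{F\times F^c}f(x)f(y)\big(J(x,y)-\bar g\big)&\ge0.\label{c3}
\end{align}
Here $\epsilon>0$ is rational, and $Q$ is a bounded interval with rational ends, of length at most $1/3$ on the circle. The set $F$ is a finite union of such intervals. We show that \emph{a function satisfying all these constraints is, almost everywhere, $m$ times a step in the case of the line, and $m$ on a half circle and $-m$ on the other half in the case of the circle.}

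\emph{Reduction to a minimal set.} By Eq.~\eqref{c1}, $|f|\le m$. The integrand in Eq.~\eqref{c2} is then at least $m(m-|f(x)|)J(x,y)\ge0$, and we may let $\epsilon\to0$. Since $\int_QJ(x,y)\,dy=\infty$ for $x\in Q$, we get $|f|=m$ almost everywhere. The set $E=\{f=m\}$ satisfies $J(E\cap Q,Q\setminus E)\le C|Q|^\kappa$, and also $J(Q,Q^c)\le C|Q|^\kappa$. On the circle this gives $\Per(E)<\infty$. On the line it gives
\begin{equation}\label{growth}
\Per_M(E)\le CM^\kappa\qquad(M=1,2,\dots),
\end{equation}
where $\Per_M$ counts only pairs with at least one point in $[-M,M]$.

Equation~\eqref{c3} extends to every bounded $F$ with $\Per(F)<\infty$ by a standard approximation \cite{Lombardini}. If $u_n$ are mollifications of $1_F$, then
\[
\int_0^1\Per(\{u_n>t\})\,dt=\tfrac12\iint|u_n(x)-u_n(y)|J\le\Per(F).
\]
Put $\epsilon_n=\|u_n-1_F\|_1^{1/2}$. Some regular value $t\in(\epsilon_n,1-\epsilon_n)$ gives a finite union of intervals $F_n=\{u_n>t\}$ with $\Per(F_n)\le\Per(F)/(1-2\epsilon_n)$ and $|F_n\triangle F|\le\epsilon_n$. Along a subsequence $1_{F_n}\to1_F$ almost everywhere. The lemmas of Fatou and Scheff\'e then give $1_{F_n\times F_n^c}J\to1_{F\times F^c}J$ in $L^1$. Equation~\eqref{c3} holds for $F_n$ by continuity in the endpoints, and so it holds for $F$.

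The left side of Eq.~\eqref{c3} is $m^2$ times the change in $\iint_{E\times E^c}(J-\bar g)$ when $E$ is replaced by $E\triangle F$. Thus, on the line, $E$ minimizes $\Per_M$ among sets that agree with it outside $[-M,M]$. On the circle, $E$ minimizes $\Per(E)-g|E|(1-|E|)$.

\emph{The line.} We use the translation argument of Refs.~\cite{SV,CSV}. Fix $t>0$. Let $\zeta$ have Lipschitz constant 2, equal 1 on $[-\frac12,\frac12]$, and vanish outside $[-1,1]$. For large $M$, let $E_\pm$ be the images of $E$ under $x\mapsto x\pm t\zeta(x/M)$. Changing variables multiplies the kernel in $\Per_M$ by $(1\pm b_1)^{-\alpha}(1\pm b_2)(1\pm b_3)$, with $|b_k|\le2t/M$. The linear terms cancel in the sum, so
\[
\Per_M(E_+)+\Per_M(E_-)\le\big(2+\mathcal{O}(M^{-2})\big)\Per_M(E).
\]
Minimality and Eq.~\eqref{growth} give $\Per_M(E_+)\le\Per_M(E)+\mathcal{O}(M^{-\alpha})$. We also have the identity
\[
\Per_M(E\cup E_+)+\Per_M(E\cap E_+)+2J(E\setminus E_+,E_+\setminus E)=\Per_M(E)+\Per_M(E_+).
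\]
Each of its first two terms is at least $\Per_M(E)$, so $J(E\setminus E_+,E_+\setminus E)\to0$ as $M\to\infty$. On any bounded interval, $E_+$ eventually equals $E+t$. Hence $E+t\subset E$ or $E+t\supset E$, up to null sets.

The shifts $t\ge0$ of each kind form a closed set that is stable under addition. One of the two sets contains arbitrarily small positive shifts, and therefore all shifts. So $1_E$ is monotone and $f/m$ is a step.

\emph{The circle.} We use polarization \cite{BT}. Let $x\mapsto x^*$ be a reflection of the circle and $H$ one of the half circles that it exchanges. Let $H_\pm$ be the subsets of $H$ on which $1_E(x)-1_E(x^*)=\pm1$. Moving the part $H_-^*$ of $E$ to $H_-$ preserves $|E|$ and lowers $\Per(E)$ by
\[
2\iint_{H_+\times H_-}\big(J(x,y)-J(x,y^*)\big).
\]
The integrand is positive, so $H_+$ or $H_-$ is null.

Let $z=\int_Ee^{2\pi\ii x}dx$. For $H=(x_0,x_0+\frac12)$,
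\[
\int_H\big(1_E(x)-1_E(x^*)\big)\sin2\pi(x-x_0)\,dx=\operatorname{Im}(e^{-2\pi\ii x_0}z).
\]
If $z=0$, both $H_\pm$ are null for every reflection, and $E$ is empty or the whole circle. Otherwise $H_-$ is null whenever $H$ contains the direction of $z$. Then $1_E(x)\ge1_E(y)$ for almost every pair in which $x$ is closer than $y$ to that direction, and $E$ is an arc.

It remains to find its length $v$, and by symmetry we may assume $v\le\frac12$. The quantity to be minimized is
\[
e(v)=2\int_0^{1/2}\min(r,v)\,r^{-\alpha}dr-gv(1-v).
\]
Since $e''(v)=2g-2v^{-\alpha}$, the derivative $e'$ is strictly convex, and $e'(\frac12)=0$. So $e$ has no local minimum in $(0,\frac12)$. Finally $e(0)=0$, while $e(\frac12)=(g_c-g)/4<0$. Thus $E$ is a half circle.

\section*{S4. Proof of (A) and (B)}

The functions with $|f|\le1$ form a compact metrizable set in the weak-$*$ topology of $L^\infty$. Convergence in this set implies locally uniform convergence of primitives. The kernels in Eqs.~\eqref{c2} and \eqref{c3} are integrable, because $1<\alpha<2$. They can be approximated in $L^1$ by finite sums of products, so the corresponding quadratic forms are continuous. We may therefore list the constraints as $\Psi_j(f)\le0$, $j=1,2,\dots$, with each $\Psi_j$ continuous.

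For (B), let $\mathcal{U}$ be the open set of functions on the line for which some step $\eta$ satisfies $\sup_{Q\subset[-1,1]}|\int_Q(f-m\eta)|<\delta/2$, the supremum being over intervals. The compact sets $\{\Psi_j\le1/k\text{ for all }j\le k\}$ decrease with $k$, and by Sec.~S3 their intersection lies in $\mathcal{U}$. Hence one of them lies in $\mathcal{U}$. Fix that $k$.

Let $f(x)$ be the state of the neuron nearest to $a+Lx$ for $|x|<N/(2L)$, and let $f=0$ elsewhere. Divide the sum in Eq.~\eqref{ev1} by $L$, that in Eq.~\eqref{ev2} by $L^\kappa$, and that in Eq.~\eqref{ev3} by $\beta L^\kappa$. For the first $k$ constraints, these normalized sums differ from the corresponding integrals by amounts that vanish, uniformly in $s$, as $L\to\infty$ and $L/N\to0$. For Eq.~\eqref{c3} this is seen as follows. Pairs closer than $\epsilon L$ contribute $\mathcal{O}(\epsilon^\kappa)$, and pairs farther apart than $L/\epsilon$ contribute $\mathcal{O}(\epsilon^{\alpha-1})$. The inhibition contributes $\mathcal{O}((L/N)^{\alpha-1})$. On the remaining pairs the discrete kernel converges in $L^1$.

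Choose $K$ so large that the sets in these $k$ constraints lie well inside $[-K,K]$, and that the errors are below $1/(2k)$ whenever $K\le L\le N/(4K)$. After enlarging $K$ if necessary, Eqs.~\eqref{ev1}--\eqref{ev3} bound the total conditional probability of the events $\Psi_j(f)>1/k$, $j\le k$, by $e^{-c_\delta L^\kappa}$. Outside these events $f\in\mathcal{U}$, and rounding the step to the lattice gives (B).

For (A), the same argument applies on the circle, with $L=N$ and no conditioning. Half circles take the place of steps, and the inhibition is retained as the term $\bar g$.

\section*{S5. The lower bound for template matching}

By Eq.~\eqref{tail} there is a fixed integer $r$ with $P(\rho\le r)\ge\frac12$. Take a pattern with $\rho\le r$ and an $r$-sharp arc $I$. Let $F$ consist of the $k=20r$ neurons just beyond the right edge of $I$. Switch on the silent ones in turn, producing a pattern with scores $S'$. Any best arc $I'$ of the new pattern satisfies
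\[
S(I)+k=S'(I\cup F)\le S'(I')\le S(I')+2|I'\cap F|.
\]
Hence $|I'\cap F|\ge k/2$ and $S(I')\ge S(I)-k$. By Eq.~\eqref{margin}, $I$ and $I'$ differ in at most $2k/m$ neurons. For large $N$, the right edge has therefore advanced by at least $10r$.

The two patterns agree near the left edge. So the arc with the left edge of $I'$ and the right edge of $I$ is best for the original pattern, and the left edge has moved by at most $r$. The center of every such $I'$ is thus at least $4.5r$ neurons ahead of that of $I$, while the original $\hat\theta$ was within $r/2$ neurons of the latter. One of the at most $k$ flips must then move $\hat\theta$ by at least $2\pi/(5N)$.

Given the pattern just before this flip and the neuron flipped, there are at most $2^{2k+1}$ possibilities for the original pattern. Each has a probability within a constant factor of that of the given pattern. It follows that
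\[
\sum_iP\big(|\hat\theta(s^i)-\hat\theta(s)|\ge2\pi/(5N)\big)\ge c,
\]
and Eq.~\eqref{D} gives $D(\hat\theta)\ge c/N^2$.

\section*{S6. Lower bounds for every readout}

Given a readout, put $\Phi=0$ on patterns fixed by a nontrivial rotation and $\Phi=e^{\ii\theta}$ on all others. With $\omega=e^{2\pi\ii/N}$ we have $\Phi(Rs)=\omega\Phi(s)$, so $\langle\Phi\rangle=0$. Once a period shorter than $N$ is specified, half of the neurons determine the rest. Single-neuron conditional probabilities are bounded away from 1, so the exceptional patterns have probability at most $Ne^{-cN}$. Thus, for large $N$,
\[
\langle|\Phi|^2\rangle\ge\tfrac12,\qquad
\Gamma(\Phi):=\sum_i\langle|\Phi(s^i)-\Phi(s)|^2\rangle\le CD(\theta)+Ce^{-cN}.
\]
It suffices to bound $\Gamma(\Phi)$ from below.

\emph{The case $\alpha>2$.} We use canonical paths \cite{JS,BKMP}. Draw $s$ and $s'$ independently, and let $s^{(k)}$ agree with $s'$ on the first $k$ neurons and with $s$ on the others. At most $2d$ pairs at distance $d$ join an arc to its complement, so
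\[
\sum_{i\le k<j}|W_{ij}|\le\sum_jd_{1j}|W_{1j}|\le C.
\]
Exchanging the first $k$ neurons of $s$ and $s'$ therefore changes their joint probability by a bounded factor. Hence the law of $s^{(k)}$ is at most $CP$. By the Cauchy--Schwarz inequality,
\[
1\le\langle|\Phi(s')-\Phi(s)|^2\rangle\le N\sum_{k=1}^N\langle|\Phi(s^{(k)})-\Phi(s^{(k-1)})|^2\rangle\le CN\,\Gamma(\Phi).
\]

\emph{The case $1<\alpha\le2$.} We use the fact, familiar from the theory of one-dimensional Gibbs states \cite{FVV}, that shifting a segment by one site has bounded cost. Carry the state of neuron 1 around the ring by $N-1$ swaps of neighbors, which turns $s$ into $R^{-1}s$. Each intermediate pattern is a fixed permutation of $s$, in which one state has been moved and one arc has been shifted by one site.

The moved state changes $\ln P$ by at most $C$. The shift affects at most $2d$ pairs at distance $d$, and changes each of their weights by at most $Cd^{-\alpha-1}$, so it too contributes at most $C$. Each intermediate pattern thus has law at most $CP$. A swap takes at most two flips, and each neuron takes part in at most two swaps. The Cauchy--Schwarz inequality gives $|1-\omega|^2\langle|\Phi|^2\rangle\le CN\,\Gamma(\Phi)$, so $\Gamma(\Phi)\ge c/N^3$.

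\emph{The case $0<\alpha<1$.} We separate the smooth modes with a Gaussian field, as in Refs.~\cite{BB,KLR}. On the circle, $|x|^{-\alpha}$ is integrable and is a positive mixture of a constant and tent functions. Its Fourier coefficients are therefore nonnegative. Put $b=\beta\int_{-1/2}^{1/2}|x|^{-\alpha}dx$. For a small $\epsilon\le1$ to be chosen, take a Fej\'er mean $p$ of $\beta|x|^{-\alpha}$, of degree $k$, within $\epsilon$ of it in $L^1$.

For large $N$, the matrix $V_{ij}=p((i-j)/N)/N$ is positive semidefinite, with nonnegative entries and row sums $b$. Set $Y_{ij}=W_{ij}-V_{ij}$ for $i\ne j$, and $Y_{ii}=0$. Then
\[
\sum_{j\ne i}|Y_{ij}+\beta g/N|\le\epsilon+o(1),\qquad\max_{i,j}|Y_{ij}|=o(1).
\]
Uniform inhibition is negative semidefinite up to a diagonal term $\beta g/N$. The largest eigenvalue of the matrix with entries $e^{4Y_{ij}}-1$ is therefore at most $4\epsilon+o(1)$.

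Consider the measures $\nu_h(s)=\mathcal{Z}(h)^{-1}\exp(\sum_{i<j}Y_{ij}s_is_j+h\cdot s)$ with $\max_i|h_i|\le b+2$. Let $\mathcal{L}$ generate the corresponding dynamics, with firing rates $\lambda_i=1_{s_i=-1}\exp(2h_i+2\sum_jY_{ij}s_j)$ and unit return rates. The rates are at most $\bar\lambda=e^{2(b+\beta g+4)}$, whatever $\epsilon$ is. Let $\nabla_if$ be the value of $f$ at $s_i=+1$ minus its value at $s_i=-1$. For real $f$, expanding the square and using detailed balance gives the Bochner identity of Ref.~\cite{BCDP}:
\[
\nu_h\big((\mathcal{L}f)^2\big)=\sum_i\nu_h\big((\lambda_i+\lambda_i^2)(\nabla_if)^2\big)
+\sum_{i\ne j}\nu_h\Big(\lambda_i\lambda_j\big[e^{4Y_{ij}}(\nabla_i\nabla_jf)^2-(e^{4Y_{ij}}-1)\nabla_if\,\nabla_jf\big]\Big).
\]
Choose $\epsilon=1/(16\bar\lambda)$. By the eigenvalue bound, for large $N$ the right side is at least $\frac12\sum_i\nu_h(\lambda_i(\nabla_if)^2)=-\frac12\nu_h(f\mathcal{L}f)$. The spectral gap is thus at least $\frac12$, and
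\begin{equation}\label{poincare}
\Var_h(f)\le C\,\Gamma_h(f),
\end{equation}
where the subscript indicates averages under $\nu_h$. The same holds for complex $f$.

Now draw $s$ from $P$ and put $h=Vs+\xi$, where $\xi$ is an independent centered Gaussian vector with covariance $V$. Given $h$, the law of $s$ is $\nu_h$. Both $Vs$ and $\xi$ are trigonometric polynomials of degree at most $k$. We have $|(Vs)_i|\le b$, and the coefficients of $\xi$ have variance $\mathcal{O}(1/N)$. So the event $\max_i|h_i|\le b+1$ has probability at least $\frac12$ given any $s$.

On this event, $v=Rh-h$ obeys $\|v\|_2^2\le(2\pi k/N)^2\|h\|_2^2\le C/N$. Equation~\eqref{poincare}, applied to $v\cdot s$ at the fields $h+tv$ with $0\le t\le2$, bounds the second derivative of $\ln\mathcal{Z}(h+tv)$ by $C/N$. Hence
\[
\Var_h\Big(\frac{\nu_{Rh}}{\nu_h}\Big)=\frac{\mathcal{Z}(h+2v)\mathcal{Z}(h)}{\mathcal{Z}(h+v)^2}-1\le\frac CN .
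\]
Since $\nu_{Rh}(\Phi)=\omega\,\nu_h(\Phi)$, the Cauchy--Schwarz inequality gives $|1-\omega|^2|\nu_h(\Phi)|^2\le(C/N)\Var_h(\Phi)$. Together with Eq.~\eqref{poincare}, this yields
\[
\nu_h(|\Phi|^2)=|\nu_h(\Phi)|^2+\Var_h(\Phi)\le CN\,\Gamma_h(\Phi).
\]
Averaging over the event gives $\frac12\langle|\Phi|^2\rangle\le CN\,\Gamma(\Phi)$, which completes the proof of Result 2.

\end{document}
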